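# The Limits of Cluster Recovery in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation clustering algorithm can be judged by its number of disagreements, or by how well it recovers the cliques that an adversary has perturbed. Bressan, Cesa-Bianchi, Paudice and Vitale gave a query-efficient algorithm that does both. Up to additive terms, it has expected cost $3\,\mathrm{OPT}$ and recovers every $(1-\varepsilon)$-knit set $C$ with expected error $3\varepsilon|C|$. We prove that the two goals conflict, and we find the exact trade-off. For small $\varepsilon$, the recovery factor $c$ cannot be less than $1$, and for $c\in[1,2]$ the best cost factor is $3c-1-\sqrt{8c(c-1)}$. The lower bound allows unlimited queries, and the upper bound uses the original budget up to a logarithm. We also show that recovering all clusters at once has optimal factor $3/2$, that nontrivial recovery is possible exactly when $\varepsilon<2/3$, and that exact recovery has a sharp query threshold.

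## 1 Introduction

In correlation clustering [5], the input is a graph on $n$ nodes whose edges mark the similar pairs. The cost of a clustering counts the edges between clusters and the non-edges inside them, and $\mathrm{OPT}$ is the least possible cost. In the active version the graph is hidden, and each pair must be queried.

Often the cost is only a proxy, and the real aim is to find the latent groups. Bressan et al. [8] model such a group as a *$(1-\varepsilon)$-knit* set. This is a set $C$ with at most $\varepsilon\binom{|C|}2$ non-edges inside it and at most $\varepsilon\binom{|C|}2$ edges leaving it. With $Q$ queries, their algorithm ACC has expected cost $3\,\mathrm{OPT}+O(n^3/Q)$. For each knit set $C$, it also outputs a cluster $\hat C$ with $\mathbb E|C\oplus\hat C|\le3\varepsilon|C|+O(n^2/Q)$. We call the two leading constants the *cost factor* and the *recovery factor*.

The lower bounds of [8] and of later work [11, 12] concern cost alone. How far can the recovery guarantees be improved, and does better recovery have to be paid for in cost?

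### 1.1 Our Contributions

Each entry in the third column below is both an upper and a lower bound. The first two rows concern small $\varepsilon$, and $s$ is the least cluster size of interest.

| Quantity | Bressan et al. [8] | Best possible | Theorems |
|---|---|---|---|
| Cost factor $\alpha$, recovery factor $c$ | $\alpha=c=3$ | $c\ge1$ and $\alpha=A(c)$ | 2, 8 |
| Recovery factor, all clusters at once | none | $3/2$ | 3, 9 |
| Range of nontrivial recovery | $\varepsilon<1/3$ | $\varepsilon<2/3$ | 4, 10 |
| Relative error of a polynomial-size list | none | $\psi(\varepsilon)$ | 5, 10 |
| Queries for exact recovery | $O(n^2\ln n/s)$, $\varepsilon\le\frac1{10}$ | $\sim\frac{n^2\ln n}{4s\ln(1/\varepsilon)}$, $\varepsilon<\frac12$ | 6, 11 |
| Exact recovery with outgoing edges | left open | $\varepsilon<1/3$ | 7 |

Our main result is the first row, where
$$A(c)=3c-1-\sqrt{8c(c-1)},\qquad 1\le c\le2 .$$
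This curve is an arc of the symmetric hyperbola $(\alpha+c+1)^2=8\alpha c$. Optimal recovery forces cost factor $2$, and optimal cost forces recovery factor $2$. The best common value of the two factors is $(1+\sqrt2)/2\approx1.207$.

The matching upper bound comes from a polynomial-time procedure that post-processes any clustering. Its additive terms exceed those of ACC by a factor $\log n$. To reach the curve it needs a near-optimal starting clustering, which we compute in exponential time.

The second group of results concerns large perturbations. Let
$$\psi(\varepsilon)=\begin{cases}1-\sqrt{1-2\varepsilon}&\varepsilon\le4/9,\\ 3\varepsilon/2&4/9\le\varepsilon\le2/3,\\ 1&\varepsilon\ge2/3.\end{cases}$$
A list of polynomial size can approximate every knit set with relative error close to $\psi(\varepsilon)$, and doing better requires exponential size. For a single clustering we determine the slope of the error at $\varepsilon=0$ and the point where it becomes trivial, but not the curve in between.

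The last group concerns exact recovery. The logarithm spent by the amplification scheme of [8] is necessary even for adaptive algorithms, and we find the constant in front of it. We also answer the question in [8] of whether edges leaving the cluster can be allowed.

## 2 Related work

ACC is a variant of KwikCluster [1]. Its cost guarantee also follows from [7], and its additive cost term is optimal [8, 11]. Garg, He and Papakonstantinou [12] showed that cost $\mathrm{OPT}+\varepsilon n^2$ needs $\Omega(n/\varepsilon^2)$ queries, matching the sampling scheme of [8]. We know of no earlier improvement of, or lower bound for, the recovery theorems of [8].

The closest work in spirit is by Ailon and Liberty [2], who measure the output against an unknown true clustering and argue that minimizing cost is only an indirect route to it. Their measure is global, whereas here every knit set has its own guarantee. Recovery under random or semi-adversarial noise is studied in [9, 13], among many others. Communities defined by per-node conditions, as in our Theorem 7, appear in [4, 14].

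We use several known ideas. Finding near-cliques by comparing sampled neighborhoods is a form of the sparse–dense decomposition of Assadi and Wang [3]. Behnezhad et al. [6] move nodes into pivot clusters, or out to singletons, to lower the cost. We make moves of the same two kinds, with probabilities tuned for recovery. Theorem 5 uses iterative refinement in the style of Frieze and Kannan [10].

**Preliminaries and notation.** The graph is $G=(V,E)$, and $N(v)$ is the neighborhood of $v$, *including $v$*. A clustering $\mathcal P$ has cost $\Delta(\mathcal P)$. For a clustering or a list of sets $\mathcal P$, put
$$\operatorname{err}(C,\mathcal P)=\min_{M\in\mathcal P\cup\{\emptyset\}}|C\oplus M| .$$
Thus error $|C|$ is trivial. A *defect* of a set is a non-edge inside it or an edge leaving it. A $(1-\varepsilon)$-knit set $C$ has at most $\varepsilon|C|^2$ defects, and
$$\sum_{v\in C}|N(v)\oplus C|\le\tfrac32\varepsilon|C|^2. \tag{1}$$

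For $M\ne\emptyset$, the prices of placing $v$ inside and outside $M$ are
$$a(v,M)=\min\Big\{1,\frac{|N(v)\oplus M|}{|M|}\Big\},\qquad b(v,M)=\frac{|N(v)\cap M|}{|M|}.$$
The *current* price $\operatorname{cur}(v,M)$ is $a$ if $v\in M$ and $b$ otherwise. The *alternative* price $\operatorname{alt}(v,M)$ is the other one. We use three facts.

* **(F1)** $a+b\ge1$. Also, $a(v,M)<1$ only if $M$ contains more than half of $N(v)$. So this holds for at most one set $M$ in a disjoint family.
* **(F2)** $|M|\operatorname{cur}(v,M)$ is at most the number of defects of $M$ containing $v$.
* **(F3)** If $|M\oplus C|\le\kappa|C|$, then replacing $C$ by $M$ changes each of $a,b$ by at most $2\kappa$. Indeed, each is a ratio in $[0,1]$ whose numerator and denominator change by at most $\kappa|C|$.

Proofs not given in the main text are in the appendix.

## 3 The Toggle algorithm

Toggle has parameters $c\in(1,2]$, $s\in[1,n]$ and a small $\eta>0$. Put
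$$\tau=\tfrac12(1-1/c),\qquad \rho=\min\{1,\,120\ln n/(\eta^2s)\}.$$
Given all pairs that meet a sample $S$ of rate $\rho$, we form estimates $\hat a,\hat b$ of the prices. To do so, we replace each numerator $|X|$ by $|X\cap S|/\rho$ and truncate the ratio at $1$.

> **Algorithm 1: Toggle**, on an input clustering $\mathcal P$.
>
> 1. Draw independent samples $S_0,S_1,S_2$, each containing each node independently with probability $\rho$. If one has more than $2\rho n$ nodes, return $\mathcal P$. Otherwise query all pairs that meet them.
> 2. For each $u\in S_0$ with $|N(u)|\ge s/2$, use $S_1$ to compute $K_u=\{v\in N(u):\hat a(v,N(u))\le8\eta\}$. Among the sets with $|K_u|\ge(1-8\eta)|N(u)|$, choose a maximal disjoint family. Its members are the *cores*.
> 3. For each core $K$ in turn: if no cluster $M$ has $|M\oplus K|\le\sqrt\eta\,|K|$, remove the nodes of $K$ from their clusters and make $K$ a cluster. At the end, the cluster that is this close to $K$ is its *anchor*.
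> 4. For each node $v$ and anchor $M$, let $x(v,M)$ be $\eta$ plus the estimate of $\operatorname{alt}(v,M)$ from $S_2$. Independently, $v$ *toggles* $M$ with probability
> $$\pi(v,M)=\begin{cases}1&x(v,M)\le\tau,\\ \max\{0,\,1-c\,x(v,M)\}&\text{otherwise.}\end{cases}$$
> 5. Simultaneously, each node that toggles an anchor not containing it joins such an anchor. Any other node that toggles its own anchor becomes a singleton.

Steps 2 and 3 give every large knit set an approximate copy in the clustering, without raising the cost. Steps 4 and 5 then hedge on the nodes whose membership is in doubt.

**Theorem 1.** *For all $c\in[1,2]$ and $\delta>0$ there are $\varepsilon_0>0$ and a choice of parameters with the following property. Given $\mathcal P$ and $s$, Toggle runs in polynomial time, makes $O(n^2\ln n/s)$ non-adaptive queries, and outputs $\mathcal P'$ with*
$$\mathbb E\,\Delta(\mathcal P')\le(A(c)+\delta)\Delta(\mathcal P)+1,\qquad \mathbb E\operatorname{err}(C,\mathcal P')\le(c+\delta)\varepsilon|C|+1$$
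*for every $\varepsilon\le\varepsilon_0$ and every $(1-\varepsilon)$-knit $C$ with $|C|\ge s$.*

**Proof sketch.** Take a node outside $M$ that is adjacent to a fraction $p<1/2$ of $M$ and to nothing else. It costs $p|M|$. A knit set containing it spends $(1-p)|M|$ defects on it, so we may leave it out with probability $c(1-p)$. Otherwise we move it in, at an extra cost of $(1-2p)|M|$. The relative increase in expected cost is
$$\frac{(1-c(1-p))(1-2p)}p=3c-2-2cp-\frac{c-1}p\le A(c)-1, \tag{2}$$
by the AM–GM inequality. The full proof shows that different moves barely interact.

Starting from the empirical risk minimizer of [8, Section 5] gives the following.

**Theorem 2.** *For all $c\in[1,2]$ and $\delta>0$ there is $\varepsilon_0>0$ such that, for every $Q\le n^2$, an algorithm with $Q$ non-adaptive queries achieves*
$$\mathbb E\,\Delta\le(A(c)+\delta)\mathrm{OPT}+O(n^3\ln n/Q),\qquad \mathbb E\operatorname{err}(C,\cdot)\le(c+\delta)\varepsilon|C|+O(n^2\ln n/Q)$$
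*for every $\varepsilon\le\varepsilon_0$ and every $(1-\varepsilon)$-knit $C$.*

### 3.1 Recovering all clusters at once

Theorem 1 treats each knit set in expectation. To serve all of them in one run, we replace the coins by a threshold on $\hat b(v,M)$. For each anchor the threshold is either $1/3$ or $2/3$, according to the sign of one statistic.

**Theorem 3.** *For every $\delta>0$ there are $\varepsilon_0>0$ and a polynomial-time algorithm with $O(n^2\ln n/s)$ non-adaptive queries whose output $\mathcal P'$ satisfies the following with probability at least $1-n^{-3}$. For all $\varepsilon\le\varepsilon_0$ and all $(1-\varepsilon)$-knit $C$ with $|C|\ge s$, we have $\operatorname{err}(C,\mathcal P')\le(\frac32+\delta)\varepsilon|C|$.*

## 4 Cluster recovery under large perturbations

The bound $3\varepsilon|C|$ is trivial once $\varepsilon\ge1/3$. Choosing pivots with probability inversely proportional to their degree doubles the useful range.

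**Theorem 4.** *Let $\varepsilon<2/3$ and $\gamma=1-3\varepsilon/2$. A polynomial-time algorithm with at most $n^2/s$ expected queries outputs a clustering with $\mathbb E\operatorname{err}(C,\cdot)\le(1-\gamma^4/1024)|C|$ for every $(1-\varepsilon)$-knit $C$ with $|C|\ge s$.*

If the output sets may overlap, we obtain the optimal error for every $\varepsilon$.

**Theorem 5.** *For every fixed $\delta>0$, one can compute from $G$ in polynomial time a list $\mathcal L$ with $\operatorname{err}(C,\mathcal L)\le(\psi(\varepsilon)+\delta)|C|$ for all $\varepsilon$ and all $(1-\varepsilon)$-knit $C$.*

### 4.1 Exact cluster recovery

Following [8], $C$ is *strongly $(1-\varepsilon)$-knit* if no edge leaves it and each of its nodes has degree at least $(1-\varepsilon)(|C|-1)$. Let
$$Q^*=\frac{n^2\ln n}{4s\ln(1/\varepsilon)} .$$

**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$ and $\delta>0$, and let $s=\omega(\log n)$ and $s=o(n)$. An algorithm with $(1+\delta)Q^*$ queries outputs, with probability $1-o(1)$, a clustering containing every strongly $(1-\varepsilon)$-knit set of size at least $s$.*

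At $\varepsilon=1/10$ we have $Q^*\approx0.109\,n^2\ln n/s$, whereas the bound in [8] has constant at least $480$. For $\varepsilon>1/2$ the task is impossible, since two large disjoint cliques of equal size and their union are all strongly knit.

To allow outgoing edges, call a nonempty set $C$ *uniformly $(1-\varepsilon)$-knit* if every node of $V$ lies in at most $\varepsilon|C|$ defects of $C$. Strongly knit sets have this property. Some condition on outside nodes is needed, or every large subset of a clique would qualify.

**Theorem 7.** *For fixed $\varepsilon<1/3$, an algorithm with $O(n^2\ln n/s)$ non-adaptive queries outputs, with probability $1-o(1)$, a clustering containing every uniformly $(1-\varepsilon)$-knit set of size at least $s$. For $\varepsilon=1/3$ such a clustering need not exist.*

## 5 Lower bounds

Our first bound matches Theorem 2. It holds even for an algorithm that is told both $G$ and $C$.

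**Theorem 8.** *Let $\alpha\ge1$. Suppose that $0\le c<1$, or that $c\in[1,2]$ and $\alpha<A(c)$. For every $\varepsilon_0>0$ there are $\varepsilon\le\varepsilon_0$, $\kappa>0$ and arbitrarily large graphs with a $(1-\varepsilon)$-knit set $C$, $|C|\ge n/2$, such that every random clustering $\mathcal P$ satisfies*
$$\mathbb E\,\Delta(\mathcal P)>\alpha\,\mathrm{OPT}+\kappa n^2\qquad\text{or}\qquad\mathbb E\operatorname{err}(C,\mathcal P)>c\,\varepsilon|C|+\kappa n .$$

*Proof.* Choose a rational $p\in(0,1/2)$ with
$$\alpha p+c(1-p)(1-2p)<1-p. \tag{3}$$
For $c<1$, any small $p$ works. Otherwise, (3) reads $\alpha<3c-1-2cp-(c-1)/p$, and the supremum of the right side over $p\in(0,1/2)$ is $A(c)$.

Take a clique $K$ of size $m$ and two sets $H_0,H_1$ of size $h=\mu m$, where $\mu\le\frac12-p$ is a small rational. Join each node of $H_0$ to $pm$ nodes of $K$, and each node of $H_1$ to $(1-p)m$ nodes of $K$. Add no other edges.

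Using the cluster $K\cup H_1$ and singletons gives $\mathrm{OPT}\le2pmh+h^2/2$. The set $C=K\cup H_0$ makes the opposite choices, and it is $(1-\varepsilon)$-knit for $\varepsilon=2(1-p)\mu+\mu^2$.

Fix a clustering and let $T$ attain $\operatorname{err}(C,\mathcal P)$. Let $k=|K\setminus T|$, and let $y$ count the nodes of $H_0\cup H_1$ on which $T$ and $C$ agree. Then $\operatorname{err}(C,\mathcal P)=k+2h-y$. Each of these $y$ nodes has at least $(1-p)m-k$ mistakes towards $K\cap T$. Each other node of $H_0\cup H_1$ has at least $pm-k$. Therefore
$$\Delta(\mathcal P)+(1-2p)m\operatorname{err}(C,\mathcal P)\ge2(1-p)mh+k\big((1-2p)m-2h\big)\ge2\mu m^2(1-p).$$
The same holds in expectation. On the other hand,
$$\alpha\,\mathrm{OPT}+(1-2p)m\cdot c\,\varepsilon|C|\le2\mu m^2\big(\alpha p+c(1-p)(1-2p)+O(\mu)\big).$$
For small fixed $\mu$, (3) leaves a gap of $\Omega(n^2)$ between the two bounds. ∎

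The remaining bounds match Theorems 3 to 6. Only the last one limits the number of queries.

**Theorem 9.** *For every $\delta>0$ and all sufficiently small $\varepsilon>0$, there are arbitrarily large graphs in which every clustering $\mathcal P$ has $\operatorname{err}(C,\mathcal P)\ge(\frac32-\delta)\varepsilon|C|$ for some $(1-\varepsilon)$-knit $C$ with $|C|\ge n/2$.*

**Theorem 10.** *For all $\varepsilon\in(0,1)$ and $\delta>0$ there are $\kappa>0$ and arbitrarily large graphs with the following property. For every random list $\mathcal L$ of at most $e^{\kappa n}$ sets, some $(1-\varepsilon)$-knit $C$ with $|C|\ge n/3$ has $\mathbb E\operatorname{err}(C,\mathcal L)\ge(\psi(\varepsilon)-\delta)|C|$. In particular, this applies to random clusterings.*

**Theorem 11.** *In the setting of Theorem 6, every randomized adaptive algorithm with at most $(1-\delta)Q^*$ queries has success probability $o(1)$ on some input.*

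## References

1. N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.
2. N. Ailon, E. Liberty. Correlation clustering revisited: the "true" cost of error minimization problems. *ICALP*, 2009.
3. S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. arXiv:2109.14528.
4. M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, S.-H. Teng. Finding endogenously formed communities. *SODA*, 2013.
5. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
6. S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari, W. Ma. Fully dynamic correlation clustering: breaking 3-approximation. arXiv:2404.06797.
7. F. Bonchi, D. García-Soriano, K. Kutzkov. Local correlation clustering. arXiv:1312.5105.
8. M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale. Correlation clustering with adaptive similarity queries. *NeurIPS*, 2019.
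9. F. Chierichetti, A. Panconesi, G. Re, L. Trevisan. Spectral robustness for correlation clustering reconstruction in semi-adversarial models. arXiv:2108.04729.
10. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
11. D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.
12. S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. *ITCS*, 2026.
13. A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.
14. N. Mishra, R. Schreiber, I. Stanton, R. E. Tarjan. Clustering social networks. *WAW*, 2007.

# APPENDIX

## A Probability bounds

We use McDiarmid's bounded-differences inequality and the following standard Chernoff bound.

**Lemma 1.** *Let $S$ contain each element independently with probability $\rho$. For every fixed set $X$, every $t>0$ and every $\eta\in(0,1]$,*
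$$\Pr\Big[\big||X\cap S|/\rho-|X|\big|>\eta\max\{|X|,t\}\Big]\le2e^{-\eta^2\rho t/3}.$$

When $\rho=1$, all our estimates are exact.

## B Supplementary Material for Section 3

In this section $\tau\in(0,1/4]$ is fixed, $\eta$ is sufficiently small in terms of $\tau$ and $\delta$, and $\varepsilon_0=\eta^2$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\tau$. Let $\mathcal P_1$ be the clustering after step 3, and put $H(M)=\{v:\operatorname{cur}(v,M)\ge\tau\}$.

Anchors are well defined. Once a core $K$ has been processed, some cluster is within $\sqrt\eta|K|$ of it, and later steps remove from that cluster only nodes outside $K$. Distinct cores are disjoint, so they have distinct anchors.

**Lemma 2.** *With probability at least $1-n^{-3}$, step 1 does not abort, all estimates are accurate to within $\eta$, and:*

1. *$\Delta(\mathcal P_1)\le\Delta(\mathcal P)$;*
2. *$|H(M)|=O(\sqrt\eta)|M|$ for every anchor $M$;*
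3. *every $(1-\varepsilon_0)$-knit $C$ with $|C|\ge s$ has an anchor $M$ with $|M\oplus C|=O(\sqrt\eta)|C|$.*

*Proof.* There are at most $4n^2$ estimates. Each concerns a set $M$ of size at least $s/4$ that is independent of the sample used. By Lemma 1 with $t=|M|$, each fails with probability at most $2n^{-10}$. We also require that step 1 does not abort, and that $S_0$ meets each of the sets
$$T(w)=\{u:|N(u)\oplus N(w)|\le3\eta|N(w)|\},\qquad w\in V,$$
that has size at least $s/2$. A union bound gives the stated probability. The rest is deterministic.

If $K=K_u$ passes the size test of step 2, then every $v\in K$ satisfies
$$|N(v)\oplus K|\le(9\eta+8\eta)|N(u)|\le18\eta|K|. \tag{4}$$
So $K$ has at most $18\eta|K|^2$ defects.

*Part 1.* When $K$ is made a cluster, the cluster of each $v\in K$ changes by more than $\sqrt\eta|K|$ nodes. Hence more than $\sqrt\eta|K|^2/2$ pairs switch between being together and apart. Those that become mistakes are defects of $K$, and all the others stop being mistakes. So the cost decreases.

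*Part 2.* Let $M$ be the anchor of $K$. By (F3), a node of $H(M)$ outside $M\oplus K$ has $\operatorname{cur}(v,K)\ge\tau/2$. By (F2) there are $O(\eta)|K|$ such nodes.

*Part 3.* Let $m=|C|$, and call $v\in C$ *good* if $|N(v)\oplus C|\le\eta m$. By (1), at most $\frac32\eta m$ nodes of $C$ are not good. For a good $w$, the set $T(w)$ contains all good nodes, so it contains some $u\in S_0$. This $u$ has $|N(u)\oplus C|\le5\eta m$.

Every good $v\in N(u)$ has $a(v,N(u))\le7\eta$, and so lies in $K_u$. At most $6.5\eta m\le8\eta|N(u)|$ other nodes lie in $N(u)$, so $K_u$ passes the test. By maximality it shares a node $v$ with a core $K$. Applying (4) at $v$ to both sets gives $|K\oplus C|=O(\eta)m$. The anchor of $K$ is as required. ∎

For a $(1-\varepsilon)$-knit set $C$ of size $m$, put $U=\{v:\operatorname{cur}(v,C)\ge\tau/2\}$. By (F2),
$$|U|\le4\varepsilon m/\tau. \tag{5}$$

### B.1 Proof of Theorem 1

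Since $A$ is continuous, we may assume $c>1$. Fix samples for which Lemma 2 holds. The other samples add at most $1$ to either expectation.

Call $(v,M)$ *active* if $\pi(v,M)>0$. In that case $\operatorname{alt}(v,M)<1/c$, so
$$\operatorname{cur}(v,M)\ge1-\operatorname{alt}(v,M)>2\tau .$$
If also $v\notin M$, then (F1) gives $a(v,M_0)=1$ for every other anchor $M_0$. Consequently:

* a node can join at most one new anchor;
* a node of $M\setminus H(M)$ belongs to no active pair;
* the final version $M'$ of an anchor $M$ satisfies $M'\oplus M\subseteq H(M)$.

**Bounding the cost.** For an active pair write $\ell=\operatorname{alt}(v,M)$. Let $B(v,M)$ be the set of defects of $M$ that join $v$ to $M\setminus H(M)$. If $v\in M$, then $v$ has $(1-\ell)|M|$ non-neighbors in $M$. If $v\notin M$, then by (F1) it has at least $(1-\ell)|M|$ neighbors in $M$. In both cases, using $1-\ell>2\tau$,
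$$|B(v,M)|\ge(1-\ell)|M|-|H(M)|\ge(1-O(\sqrt\eta))(1-\ell)|M|.$$
These sets consist of mistakes of $\mathcal P_1$. They are pairwise disjoint, because the endpoint in $M\setminus H(M)$ is in no active pair and determines $M$.

Suppose $v$ joins $M$. Afterwards it lies in $|N(v)\oplus M'|\le\ell|M|+|H(M)|$ mistakes. Suppose instead that $v$ leaves $M$ to become a singleton. Its new mistakes are then edges to $M$, of which there are at most $\ell|M|$. Either move corrects all of $B(v,M)$. Every new mistake contains a moved node, so
$$\mathbb E\,\Delta(\mathcal P')-\Delta(\mathcal P_1)\le\sum_{(v,M)\text{ active}}\Big(\pi(v,M)\max\{0,2\ell-1\}\,|M|+2|H(M)|\Big).$$
If $\ell>1/2$, then $\pi\le1-c\ell$, and (2) with $p=1-\ell$ gives $\pi\cdot(2\ell-1)\le(A(c)-1)(1-\ell)$. Hence every summand, whatever $\ell$ is, is at most $(A(c)-1+O(\sqrt\eta))|B(v,M)|$. By disjointness, $\mathbb E\,\Delta(\mathcal P')\le(A(c)+O(\sqrt\eta))\Delta(\mathcal P_1)$. Lemma 2(1) completes the bound.

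**Bounding the recovery error.** Let $m=|C|$, and let $M$ be the anchor given by Lemma 2(3). Put $q_v=\Pr[v\in M'\oplus C]$.

First let $v\notin M\oplus C$. Then $q_v=0$ unless $v\in H(M)$. We claim that $q_v\le c\operatorname{cur}(v,M)$. This is trivial if $\operatorname{cur}(v,M)=1$. Otherwise $v$ can change its membership in $M$ only by toggling $M$. If $x(v,M)\le\tau$, then $c\operatorname{cur}(v,M)\ge c(1-\tau)\ge1$. If not, then $\pi\le1-\operatorname{alt}(v,M)\le\operatorname{cur}(v,M)$.

Now let $v\in M\oplus C$. Toggling $M$ puts $v$ on the correct side. So $q_v=0$ if $x(v,M)\le\tau$, and $q_v\le c\,x(v,M)$ in any case.

By (F3), $\operatorname{cur}(v,C)$ is within $O(\sqrt\eta)$ of $\operatorname{cur}(v,M)$ in the first case, and of $x(v,M)$ in the second. Thus $q_v=0$ outside $U$, and $q_v\le(c+O(\sqrt\eta))\operatorname{cur}(v,C)$ on $U$.

When we sum (F2) over $U$, a defect is counted twice only if both its ends are in $U$. By (5),
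$$\sum_{v\in U}\operatorname{cur}(v,C)\le\varepsilon m+|U|^2/m=(1+O(\eta))\varepsilon m .$$
Therefore $\mathbb E|M'\oplus C|\le(c+O(\sqrt\eta))\varepsilon m$. ∎

### B.2 Proof of Theorem 2

Sample each pair with probability $\rho$, aborting in the unlikely event that more than $\rho n^2$ are drawn. Query the sample, and let $\mathcal P$ minimize the number of mistakes on it. Apply Lemma 1 with $t=ns$ to the mistakes of each of the at most $n^n$ clusterings. With probability at least $1-n^{-3}$,
$$(1-\eta)\Delta(\mathcal P)\le(1+\eta)\mathrm{OPT}+2\eta ns .$$
Now apply Theorem 1 with a smaller $\delta$. Sets of size below $s$ have error below $s$. Take $s$ to be a large constant times $n^2\ln n/Q$. If this exceeds $n$, the claim is trivial. ∎

### B.3 Proof of Theorem 3

Choose $\tau$ small in terms of $\delta$. Run steps 1–3 from the all-singleton clustering, and use $S_2$ to estimate both prices for every anchor. Assume that Lemma 2 holds. Define
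$$\varphi(p)=\begin{cases}-p&p\le1/3,\\2p-1&1/3<p\le2/3,\\1-p&p>2/3.\end{cases}$$
For an anchor $M$, let
$$p_v=\hat b(v,M),\qquad R=\{v:\hat a(v,M)<1-\eta\},\qquad R_0=\{v\in R:\tau\le p_v\le1-\tau\}.$$
By (F1), the sets $R$ of different anchors are disjoint. Set
$$(\theta,\lambda,\mu,\sigma)=\begin{cases}(2/3,\,2,\,1,\,+1)&\text{if }\sum_{v\in R_0}\varphi(p_v)\le0,\\(1/3,\,1,\,2,\,-1)&\text{otherwise.}\end{cases}$$
Output $M'=\{v\in R:p_v>\theta\}$ for each anchor, and make all other nodes singletons. Checking the three pieces of $\varphi$ shows that both choices satisfy, for all $p\in[0,1]$,
$$\mathbf 1[p\le\theta]\le\lambda(1-p)+\sigma\varphi(p),\qquad\mathbf 1[p>\theta]\le\mu p+\sigma\varphi(p). \tag{6}$$

Let $C$ be knit, with size $m\ge s$ and anchor $M$. Let $i_vm$ count the non-edges inside $C$ that contain $v$, and let $o_vm$ count the edges leaving $C$ that contain $v$. As in B.1, each of $\sum_Ui_v$ and $\sum_Uo_v$ is at most $\varepsilon m/2+|U|^2/m$.

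Put $W=M'\oplus C$ and $T=R_0\cup(W\cap R)$. A node of $T\cap C$ has $p_v\le1-\tau$, and a node of $T\setminus C$ has $p_v\ge\tau$. So $T\subseteq U$ by (F1) and (F3). For $v\in T$, (6) and (F3) give
$$\mathbf 1[v\in W]\le\lambda i_v+\mu o_v+\sigma\varphi(p_v)+O(\sqrt\eta).$$
The terms $\sigma\varphi(p_v)$ have nonpositive sum over $R_0$. On $T\setminus R_0\subseteq W$, each is at most $\tau$.

A node of $W\setminus R$ lies in $C$ and has $i_v+o_v\ge a(v,C)\ge1-O(\sqrt\eta)$. In particular it lies in $U$. Summing over $T\cup(W\setminus R)$ and using $\lambda+\mu=3$ and (5),
$$(1-\tau)|W|\le\tfrac32\varepsilon m+3|U|^2/m+O(\sqrt\eta)|U|=\big(\tfrac32+O(\sqrt\eta)\big)\varepsilon m .\qquad∎$$

## C Supplementary Material for Section 4

### C.1 Proof of Theorem 4

Let $\lambda=\gamma^2/32$. Make each $u$ a pivot independently with probability $\pi_u=\lambda/\max\{|N(u)|,s\}$. To do this, sample nodes at rate $\lambda/s$, query their neighborhoods, and thin the sample. Each node joins the pivot $u$ of largest degree whose set $N(u)$ contains it, with ties broken by index. Unclaimed nodes are singletons.

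Let $m=|C|$ and $g(u)=m-|N(u)\oplus C|=|N(u)\cap C|-|N(u)\setminus C|$. By (1), $\sum_{u\in C}g(u)\ge\gamma m^2$. As $g\le m$, the set $J=\{u\in C:g(u)\ge\gamma m/2\}$ has at least $\gamma m/2$ nodes. Each $u\in J$ has $|N(u)\cap C|\ge\gamma m/2$ and $|N(u)|\le2m$, so $\pi_u\ge\lambda/(2m)$.

Let $Z_u$ be the sum of $|N(w)\cap C|$ over all pivots $w\ne u$ with $|N(w)|\ge\gamma m/2$. Then
$$\mathbb EZ_u\le\frac{2\lambda}{\gamma m}\sum_{v\in C}|N(v)|\le\frac{4\lambda m}\gamma=\frac{\gamma m}8 .$$
For $u\in J$, consider the event that $u$ is a pivot and $Z_u<\gamma m/4$. By independence and Markov's inequality, it has probability at least $\lambda/(4m)$. These events are disjoint, since a second pivot in $J$ would add at least $\gamma m/2$ to $Z_u$. So one of them occurs with probability at least $\gamma\lambda/8=\gamma^3/256$.

When the event for $u$ occurs, $u$ loses fewer than $\gamma m/4$ nodes of $C$ to other pivots. Its cluster is then within $m-\gamma m/4$ of $C$. In all other cases the error is at most $m$. ∎

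### C.2 Proof of Theorem 5

The list consists of all Boolean combinations of a bounded number of neighborhoods. By (1) it achieves relative error $\min\{1,3\varepsilon/2\}$, so assume $\varepsilon\le4/9$. Throughout this proof, sizes and sums over nodes are divided by $|C|$, and counts of pairs by $|C|^2$.

Fix a small $\gamma>0$ and let $r=\lceil\gamma^{-2}\rceil$. Start from $M=\emptyset$. Call $T$ *admissible* if it is a Boolean combination of $M$ and at most $2r$ neighborhoods. While replacing $M$ by $M\oplus T$ lowers $|M\oplus C|$ by more than $\gamma$ for some admissible $T$, do so. There are at most $1/\gamma$ steps. The final $M$ involves at most $2r/\gamma$ neighborhoods, so it is in the list.

Let $K=C\cap M$, $X=C\setminus M$ and $Y=M\setminus C$, with sizes $k=1-x$, $x$ and $y$. The error is $e=x+y\le1$. Let $g=1$ on $X\cup Y$ and $g=-1$ elsewhere. Termination means that $g(T):=\sum_{v\in T}g(v)\le\gamma$ for all admissible $T$. We now count the defects of $C$ as ordered pairs. Their total is at most $2\varepsilon$.

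**Pairs not inside $M$.** Each $v\in C$ has $x-g(N(v)\setminus M)\ge x-\gamma$ defects towards $V\setminus M$. For $v\in K$ we can count both orders. These pairs contribute at least
$$(2k+x)(x-\gamma)\ge2kx+x^2-2\gamma .$$

**Pairs inside $M$.** Put
$$f(v)=|K\setminus N(v)|-|Y\setminus N(v)|=-g(M\setminus N(v))\in[-\gamma,1].$$
Estimate its two terms using $r$ independent uniform nodes of $K$ and of $Y$, omitting a set if it is empty. The estimate $\hat f(v)\le1$ depends only on which sampled neighborhoods contain $v$, and $\mathbb E|\hat f(v)-f(v)|\le\gamma$.

Since $|M|\le2$, some sample has $\sum_M|\hat f-f|\le2\gamma$. Its positive part then satisfies $\sum_M|\hat f_+-f|\le4\gamma$. The level sets of $\hat f$ in $M$ are admissible, so
$$\sum_Mgf\le4\gamma+\int_0^1g(\{v\in M:\hat f(v)>\theta\})\,d\theta\le5\gamma .$$
Let $\nu(A,B)$ count the pairs $(u,v)\in A\times B$ with $u\notin N(v)$. The left side equals $2\nu(K,Y)-\nu(K,K)-\nu(Y,Y)$. Since $\nu(Y,Y)\le y^2$, the defects inside $M$ contribute
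$$\nu(K,K)+2\big(ky-\nu(K,Y)\big)\ge2ky-y^2-5\gamma .$$

Adding the two contributions gives $2\varepsilon\ge2(1-x)e+x^2-y^2-7\gamma=2e-e^2-7\gamma$. Hence $e\le1-\sqrt{1-2\varepsilon-7\gamma}\le\psi(\varepsilon)+\delta$ for small $\gamma$. ∎

### C.3 Proof of Theorem 6

Fix a small $\gamma\le1/4$, and let
$$L=\frac2{\gamma(1/2-\varepsilon)},\qquad r=\Big\lceil\frac{(1+\gamma)\ln n}{\ln((1-\gamma)/\varepsilon)}\Big\rceil .$$
First sample each pair with probability $L/s$ and query the sample, aborting in the unlikely event that it exceeds $Ln^2/s=o(Q^*)$ pairs. Call a component of the discovered graph *big* if it has at least $(1-\gamma)s$ nodes. Next, take one node from each component, and query it against $r$ independent uniform nodes of every other big component. Output the components formed by all discovered edges.

**Queries.** Put $s'=(1-\gamma)s-1$. If $k$ components are big, there are at most $n-ks'$ components in all. So the second phase makes at most $rk(n-ks')\le rn^2/(4s')$ queries. For small $\gamma$ and large $n$, the total is at most $(1+\delta)Q^*$.

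**Correctness.** Since $\varepsilon<1/2$, strongly knit sets are connected components of $G$, so there are at most $n$ of them. Let $C$ be one, of size $m\ge s$.

Suppose every first-phase component in $C$ has fewer than $(1-\gamma)m$ nodes. Then some union $X$ of them has $\gamma m\le|X|\le m/2$. To find it, take the largest component or its complement, or accumulate components if all are smaller than $\gamma m$. At least $\gamma(\frac12-\varepsilon)m^2$ edges join $X$ to $C\setminus X$, and for a fixed $X$ all are missed with probability at most $e^{-2m}$. By a union bound over $X$ and $C$, with probability at least $1-ne^{-s}$ every such $C$ contains a component $M$ with $|M|\ge(1-\gamma)|C|$.

A node of $C\setminus M$ has at most $\varepsilon m$ non-neighbors in $M$. So its $r$ queries all fail with probability at most $(\varepsilon/(1-\gamma))^r\le n^{-1-\gamma}$. A union bound over nodes completes the proof. ∎

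### C.4 Proof of Theorem 7

**Disjointness.** Suppose distinct uniformly $(1-\varepsilon)$-knit sets $C,C'$ intersect, and put $t=|C|+|C'|$. A node $v\in C\cap C'$ shows that
$$|C\oplus C'|\le|N(v)\oplus C|+|N(v)\oplus C'|\le\varepsilon t .$$
By symmetry there is a node $u\in C\setminus C'$, and it shows that
$$|C\cap C'|\le|C\setminus N(u)|+|C'\cap N(u)|\le\varepsilon t .$$
Thus $t=2|C\cap C'|+|C\oplus C'|\le3\varepsilon t$. So for $\varepsilon<1/3$ these sets are disjoint, and there are at most $n$ of them.

**The algorithm.** Choose $\eta$ with $\varepsilon'=(\varepsilon+\eta)/(1-\eta)<1/3$. Draw and query one sample $S$ as in step 1 of Toggle. Find, by exhaustive search, all uniformly $(1-\varepsilon')$-knit sets $W$ of $G[S]$. For each of them output
$$\hat W=\{v\in V:|(N(v)\cap S)\oplus W|\le\varepsilon'|W|\},$$
and make the remaining nodes singletons. The sets $W$ are disjoint, so the sets $\hat W$ are disjoint by the triangle inequality.

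Apply Lemma 1 with $t=|C|$ and a union bound. With probability $1-o(1)$, for every target $C$ and every $v\in V$, at most $\varepsilon'|C\cap S|$ defects of $C$ join $v$ to $S$. Then $W=C\cap S$ is among the sets found, and $C\subseteq\hat W$. A node outside $C$ misses at least $(1-\varepsilon')|W|>\varepsilon'|W|$ nodes of $W$. Hence $\hat W=C$.

**The case $\varepsilon=1/3$.** Take disjoint cliques $K,H_1,H_2$ of sizes $2h,h,h$, with $h$ even. Join each $H_i$ to $K$ by a biregular graph of density $1/2$. Both sets $K\cup H_i$ have size $3h$, and every node lies in exactly $h$ defects of each. No clustering contains both. ∎

## D Supplementary Material for Section 5

### D.1 Proof of Theorem 9

Assume $\delta<1$. Let $m$ be large and even, and put $h=\lfloor(1-\delta/2)\varepsilon m\rfloor$. The graph consists of:

* a clique $K$ of size $m$;
* an independent set $H$ of $h$ nodes, each adjacent to half of $K$;
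* a set $Z$ of $3h$ isolated nodes.

The set $K$ is $(1-\varepsilon)$-knit, so we are done if $\operatorname{err}(K,\mathcal P)\ge2h$. Otherwise some cluster $T$ has $|T\oplus K|<2h$. Choose $D\subseteq K\cap T$ of size $\lfloor|H\setminus T|/2\rfloor$ and $X\subseteq Z\setminus T$ of size $\lfloor|H\cap T|/2\rfloor$. Let
$$C=(K\setminus D)\cup(H\setminus T)\cup X .$$
The non-edges inside $C$ number at most $m|H\setminus T|/2+m|X|+O(h^2)$. The edges leaving $C$ number at most $m|H\cap T|/2+m|D|+O(h^2)$. Both are at most $mh/2+O(h^2)$, and $|C|$ is within $h$ of $m$. So $C$ is $(1-\varepsilon)$-knit when $\varepsilon$ is small.

Finally, $T\oplus C\supseteq H\cup D\cup X$, which has at least $3h/2-1\ge(\frac32-\delta)\varepsilon|C|$ nodes. Every other cluster, and the empty set, misses all of $C\cap T$, which has at least $m-3h$ nodes. ∎

### D.2 Proof of Theorem 10

Choose a rational $h\in(0,\psi(\varepsilon))$ with $h>\psi(\varepsilon)-\delta/2$. Take a clique $K$ of size $(1-h)m$ and a set $H$ of size $2hm$. Add edges arbitrarily with density $p$ between $K$ and $H$, and density $r$ inside $H$, up to rounding. Here
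$$(p,r,\varepsilon')=\begin{cases}\Big(\dfrac{2-h}{4(1-h)},\ 0,\ h-\dfrac{h^2}2\Big)&h\le2/3,\\[2mm]\Big(1,\ 1-\dfrac2{3h},\ \dfrac{2h}3\Big)&h>2/3.\end{cases}$$
Both densities lie in $[0,1]$. Also $\psi(\varepsilon')=h$, so $\varepsilon'<\varepsilon$.

Let $C$ contain $K$, and each node of $H$ independently with probability $1/2$. Then $\mathbb E|C|=m>n/2$. Up to $O(m)$, the expected numbers of inner non-edges and of leaving edges are
$$\tfrac{m^2}2\big(2h(1-h)(1-p)+h^2(1-r)\big)\qquad\text{and}\qquad\tfrac{m^2}2\big(2h(1-h)p+2h^2r\big).$$
Both equal $\varepsilon'm^2/2$. One node changes either count by at most $n$. By McDiarmid's inequality, with probability $1-o(1)$ the set $C$ is $(1-\varepsilon)$-knit and has size $(1+o(1))m$.

For any fixed set $M$, the size of $(M\oplus C)\cap H$ is binomial with mean $hm$. It is below $(h-\delta/4)m$ with probability $e^{-\Omega(n)}$. Draw $C$ independently of $\mathcal L$ and take a union bound over the list. For small $\kappa$, with probability $1-o(1)$ the set $C$ is knit, has size $(1+o(1))m$, and has $\operatorname{err}(C,\mathcal L)\ge(h-\delta/4)m$. Averaging gives a fixed $C$ as required. ∎

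### D.3 Proof of Theorem 11

Fix $\beta<\varepsilon$ close to $\varepsilon$, and a small $\gamma>0$. We may assume that $s$ is an integer. Take $k=\lfloor n/(2s)\rfloor$ disjoint cliques $A_1,\dots,A_k$ of size $s$, known to the algorithm. Let $B$ be the set of remaining nodes. Then $|B|\ge n/2$ and $k|B|=(1+o(1))n^2/(4s)$.

Independently, give each $v\in B$ a label $z_v$. It equals each $i\in[k]$ with probability $\pi=n^{-\gamma}/k$, and is $0$ otherwise. If $z_v=i\ne0$, join $v$ to each node of $A_i$ independently with probability $1-\beta$. Add no other edges.

Each nonzero label is used $o(s)$ times in expectation, and $s=\omega(\log n)$. So for any fixed $\kappa>0$, Chernoff bounds give the following with probability $1-o(1)$:

* each nonzero label is used at most $\kappa s$ times;
* each node with a nonzero label has degree at least $(1-\beta-\kappa)s$;
* at most $\gamma|B|/2$ labels are nonzero.

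For small $\kappa$, every set $A_i\cup\{v:z_v=i\}$ is then strongly $(1-\varepsilon)$-knit, and a correct output determines $z$. By Yao's principle, it suffices to show that a deterministic algorithm guesses $z$ with probability $o(1)$.

Fix a transcript. The event that it occurs is an intersection of conditions on the separate nodes of $B$. The labels therefore remain independent given the transcript.

Call $v\in B$ *silent* if all its answers are negative, and let $r_{vi}$ count the distinct queried pairs between $v$ and $A_i$. For a silent $v$, the posterior weights of the labels $0$ and $i$ are proportional to $1-k\pi$ and $\pi\beta^{r_{vi}}$. These weights sum to at most $1$. So the likeliest label is $0$, and its posterior probability is at most $1-\pi\sum_i\beta^{r_{vi}}$.

Put $r=(1-2\gamma)\ln n/\ln(1/\beta)$. For suitable $\beta,\gamma$ and large $n$, the budget $(1-\delta)Q^*$ is at most $(1-\gamma)k|B|r$. Hence at least $\gamma k|B|$ pairs $(v,i)$ have $r_{vi}\le r$.

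With probability $1-o(1)$, the transcript has at most $\gamma|B|/2$ non-silent nodes. Then at least $\gamma k|B|/2$ of these pairs have $v$ silent. Given such a transcript, any guess of $z$ is correct with probability at most
$$\exp\big(-\tfrac\gamma2\,k|B|\,\pi\beta^r\big)\le\exp(-\gamma n^\gamma/4)=o(1).\qquad∎$$
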